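# When Refreshing Beats Momentum in Sketched Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lacotte and Pilanci found that two versions of the iterative Hessian sketch converge at the same rate when the sketch is Gaussian: refreshed sketches without momentum, and one fixed sketch with optimal momentum. We show that this tie is the equality case of a general inequality. In high dimension, for any data and any sketch with i.i.d. rows whose inverse Hessian is unbiased up to scale, refreshing is at least as fast as momentum. The proof also shows that no random matrix with i.i.d. rows is asymptotically better conditioned than a Gaussian one.

For elliptical rows we compare all first-order methods and all schedules for reusing sketches. Plain refreshing is optimal. Unless the rows are Gaussian, any reuse is strictly worse, and conjugate gradients with a fixed sketch can be arbitrarily slower. A few factorizations recover most of the difference. Cycling through $K$ cached sketches with a delayed momentum term achieves the rate $r$ solving $r=\rho+(1-\rho)r^K$, where $\rho$ is the refreshed rate. This method is minimax optimal among first-order methods at every horizon.

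## 1 Least Squares, Sketched Hessians and a Tie Between Two Rates

Let $A\in\mathbb R^{n\times d}$ have rank $d$, and let $x^*$ minimize $f(x)=\frac12\|Ax-b\|^2$. A sketch $S\in\mathbb R^{m\times n}$ gives the approximate Hessian $H_S=A^\top S^\top SA$. The iterative Hessian sketch [18] with momentum is

$$x_{t+1}=x_t-\mu H_{S_t}^{-1}\nabla f(x_t)+\beta(x_t-x_{t-1}).\tag{1}$$

It is governed by $C=U^\top S^\top SU$, where $U$ holds the left singular vectors of $A$. Lacotte and Pilanci [8] analyze two strategies.

- **Refreshed sketches.** The $S_t$ are independent. If $\mathbb EC^{-1}=\theta_1I$ and $\mathbb EC^{-2}=\theta_2I$, each step with $\mu=\theta_1/\theta_2$ and $\beta=0$ multiplies the mean squared error by
$$\rho=1-\theta_1^2/\theta_2 .$$
- **A fixed sketch.** The $S_t$ are all equal. If the spectrum of $C$ lies in $[\lambda,\Lambda]$, tuned momentum gives the rate
$$q=\Big(\frac{\sqrt\Lambda-\sqrt\lambda}{\sqrt\Lambda+\sqrt\lambda}\Big)^2 .$$

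The first rate depends on two moments of the spectrum, and the second on its two endpoints. For Gaussian sketches both tend to $d/m$, and on this basis [8] recommends the cheaper, fixed sketch. We ask: **what causes this tie, and which way does it break for other sketches?**

### 1.1 Two classes of sketches

**Independent rows.** The rows of $S$ are i.i.d., and their law may depend on $A$. This includes sub-Gaussian sketches, sparse sketches with i.i.d. rows, and importance sampling with replacement. Here $C=\sum_{i\le m}z_iz_i^\top$ with i.i.d. vectors $z_i\in\mathbb R^d$.

**Elliptical rows.** In this subclass $z_i=\sqrt{\xi_i/d}\,\mathbf g_i$, with $\mathbf g_i$ standard Gaussian and $\xi_i>0$ an independent weight. This law arises for every $A$ when the rows of a Gaussian sketch are randomly rescaled. Up to scale, it is also the law of the whitened subsampled Hessian of a Gaussian scale mixture, a standard model for data with uneven leverage scores.

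### 1.2 Notation and conventions

Norms are Euclidean or operator norms unless stated otherwise. The error is $\Delta_t=U^\top A(x_t-x^*)$, and the *relative error* is $\|\Delta_t\|^2/\|\Delta_0\|^2$. We use throughout that
$$U^\top AH_S^{-1}\nabla f(x)=C^{-1}U^\top A(x-x^*).$$
The vector $\Delta_0\ne0$ is deterministic unless stated otherwise. Limits are taken as $d\to\infty$, and a matrix is $o(1)$ if its operator norm tends to zero.

## 2 Prior Work and Contributions

The fixed-sketch rate $d/m$ appears in [8, 16]. It is shown in [9] to be asymptotically optimal among first-order methods with one Gaussian sketch. The same paper shows that for Haar and randomized Hadamard sketches, whose rows are dependent, a fixed sketch is strictly faster than the refreshed method of [10]. Intermediate refresh frequencies are tested numerically in [10].

A revised version of [8, §1.4] leaves open how to compare the moment and extreme-eigenvalue analyses for other embeddings. It also asks whether preconditioned conjugate gradients (PCG) with a fixed sketch always outperforms its refreshed counterpart. Our results give such a comparison and answer the second question negatively. We have not found earlier work that seeks the cause of the tie.

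Sketches with nearly unbiased inverses are constructed in [3, 14], and fresh sketches for ridge regression are studied in [11]. Sharp results for the one-shot sketched solution are in [5]. Mourtada [13] uses leverage scores to show that Gaussian rows nearly minimize $\mathbb E\operatorname{tr}C^{-1}$ among isotropic i.i.d. designs. Our Theorem 1(a) is a counterpart for the condition number. Caching block factorizations is used for Kaczmarz methods in [4].

### 2.1 Contributions

1. For independent rows, we bound $q$ below by $d^{-1}$ times the expected sum of squared leverage scores of $SA$. Under the moment conditions of [8], this quantity tends to $\rho$. Neither rotational invariance nor a tail assumption is needed (Theorem 1).
2. For elliptical rows, we show that refreshing is optimal among all first-order methods and all schedules. Only Gaussian rows give a tie (Theorem 2).
3. We find the exact worst-case error of first-order methods limited to $K$ sketches, and a short recurrence that attains it (Theorem 3).

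All results are asymptotic in $d$ and count iterations. The lower bounds on PCG require elliptical rows. They do not cover algorithms that merge or otherwise modify sketches.

## 3 Independent Rows – Refreshing Is at Least as Fast as Momentum

**Assumption 3.1.** The rows of $S$ are i.i.d. For some constants $0<\lambda<\Lambda$, the event $\mathcal E=\{\lambda I\preceq C\preceq\Lambda I\}$ has probability tending to one.

The matrix $A$, the size $m$ and the law of the rows may vary arbitrarily with $d$. Let $\tau_i=z_i^\top C^\dagger z_i$ be the leverage scores of $SA$, and put
$$\bar\tau=\mathbb E\Big[\frac1d\sum_{i=1}^m\tau_i^2\Big].$$
On $\mathcal E$ the scores sum to $d$, so $\bar\tau\ge\mathbb P(\mathcal E)\,d/m$.

**Theorem 1.** *Let Assumption 3.1 hold.*

*(a) We have $\limsup d/m\le\limsup\bar\tau\le q$.*

*(b) Suppose that $\mathbb E[C^{-1}\mid\mathcal E]=\theta_1I+o(1)$ for a constant $\theta_1$. Run (1) with $\beta=0$, $\mu=(1-q)/\theta_1$ and independent sketches, each conditioned on $\mathcal E$. For every $\varepsilon>0$ there is a constant $c$ such that, for all large $d$ and all $T$,*
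$$\mathbb E\|\Delta_T\|^2\le c\,(q+\varepsilon)^T\|\Delta_0\|^2 .$$

*(c) If also $\mathbb E[C^{-2}\mid\mathcal E]=\theta_2I+o(1)$, then $\rho=\lim\bar\tau\le q$.*

The proof is in Section 6.1. Its idea is that a well-conditioned $C$ has an inverse close to a polynomial of low degree in $C$. Interactions among $k$ rows can therefore contribute only $O(q^k)$ to the variance of $C^{-1}$. In the setting of (c), a direct computation shows that they contribute order $\rho^k$.

The rate $q$ is usually presented as an upper bound. The theorem nevertheless limits the true performance of momentum.

**Corollary 1.** *Let the rows be i.i.d., and fix $\mu>0$, $\beta$ and $r\in(0,1)$. Suppose that, with probability tending to one, iteration (1) with a fixed sketch has squared spectral radius at most $r$. Then Theorem 1 applies with $q=r$. In particular, $r\ge\limsup d/m$.*

*Proof.* For each eigenvalue $x$ of $C$, the roots of $\zeta^2-(1+\beta-\mu/x)\zeta+\beta$ have modulus at most $\sqrt r$. Hence $\mu/x=(1-\zeta_1)(1-\zeta_2)$ lies in $[(1-\sqrt r)^2,(1+\sqrt r)^2]$. This is Assumption 3.1 with $q=r$. ∎

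Independence cannot be dropped, by the Haar example of [9]. Some unbiasedness is also needed in (b), since refreshing does nothing when $C$ concentrates around a non-scalar matrix.

## 4 Elliptical Rows – A Comparison of All Schedules

**Assumption 4.1.** The rows are elliptical, the weights have a fixed law $\pi$ with compact support in $(0,\infty)$, and $m/d\to\alpha\in(1,\infty)$.

The sketch is Gaussian exactly when $\pi$ is a point mass. The spectral distribution of $C$ converges to a law $\sigma$. From now on, $\theta_j=\int x^{-j}d\sigma$, $\rho=1-\theta_1^2/\theta_2$ and $a=1/\rho-1$. The limiting relative error of $k$ steps of PCG is
$$\ell_k=\min\Big\{\int P(1/x)^2\,d\sigma(x):\ \deg P\le k,\ P(0)=1\Big\}.$$
In particular, $\ell_0=1$ and $\ell_1=\rho$.

Let $H_1,\dots,H_K$ come from independent sketches. A *schedule* is a word $\mathbf i=(i_1,\dots,i_T)$ over $\{1,\dots,K\}$. A *first-order method* with this schedule forms directions
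$$p_t\in H_{i_t}^{-1}\operatorname{span}\{\nabla f(x):x\in x_0+\operatorname{span}(p_1,\dots,p_{t-1})\}$$
and returns $x_T\in x_0+\operatorname{span}(p_1,\dots,p_T)$. Its coefficients may depend arbitrarily on the data and the sketches. The class contains (1), PCG and flexible conjugate gradients.

Put $\omega_k=1/\ell_k-1/\ell_{k-1}$. A word whose maximal runs of equal letters have lengths $k_1,\dots,k_j$ receives the weight $\omega_{k_1}\cdots\omega_{k_j}$. The empty word has weight one. Let $\Omega(\mathbf i)$ be the total weight of the *distinct* words that occur as subsequences of $\mathbf i$.

**Lemma 1.** *Let Assumption 4.1 hold, and fix $K$, $T$ and $\varepsilon>0$. With probability tending to one, simultaneously for all schedules $\mathbf i$, every first-order method with schedule $\mathbf i$ has relative error at least $1/\Omega(\mathbf i)-\varepsilon$.*

The schedule may therefore be chosen adaptively.

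**Theorem 2.** *Let Assumption 4.1 hold.*

*(a) For all $j,k\ge0$, we have $\ell_{j+k}\ge\ell_j\ell_k$.*

*(b) For Gaussian rows, $\ell_k=\rho^k=\alpha^{-k}$. Otherwise $\lim_k\ell_k^{1/k}\ge\sqrt{\ell_2}>\rho$.*

*(c) Every schedule of length $T$ satisfies $1/\Omega(\mathbf i)\ge\rho^T$. Equality holds if and only if no sketch is reused or the rows are Gaussian. The refreshed method with $\mu=\theta_1/\theta_2$ and $\beta=0$ has limiting relative error $\rho^T$.*

Both results are proved in Section 6.2. Part (a) says that restarting PCG with a fresh sketch never hurts, whenever it is done, even though the whole Krylov space is discarded. The Gaussian formula in (b) is due to [9].

## 5 A Few Cached Sketches – An Optimal Method

Refreshing costs one factorization per step. The next method needs only $K\ge2$ factorizations in total, and uses the law of the sketch only through $\theta_1$ and $\theta_2$. Set $F_0=1$ and $\kappa_t=0$ for $t\le0$. For $t\ge1$, set
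$$F_t=\frac{F_{t-1}-\kappa_{t-K}}{\rho},\qquad \kappa_t=(1-\rho)F_t,\qquad \beta_t=\frac{\kappa_{t-K}}{\rho F_t}.\tag{2}$$

> **Algorithm 1: Cached Sketches with Delayed Momentum.**
>
> Draw $K$ independent sketches and factor $H_1,\dots,H_K$. Let $i_t$ cycle through $1,\dots,K$. For $t=1,\dots,T$:
>
> 1. Set $\bar x_t=x_{t-1}+\beta_t(x_{t-1}-\hat x_{t-K})$. The last term is absent for $t\le K$.
> 2. Compute $p_t=H_{i_t}^{-1}\nabla f(\bar x_t)$.
> 3. Set $x_t=\bar x_t-(\theta_1/\theta_2)\,p_t$ and $\hat x_t=\bar x_t-p_t/\theta_1$.
>
> Return $x_T$.

Step 1 removes from the iterate the previous output of the sketch about to be used. This is the extrinsic-information principle of message passing, as in [19].

**Theorem 3.** *Let Assumption 4.1 hold.*

*(a) The relative error of Algorithm 1 converges in probability to $1/F_T$.*

*(b) Suppose that $K(1-\rho)>1$, and let $r$ be the unique solution in $(\rho,1)$ of*
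$$r=\rho+(1-\rho)r^K .$$
*Then $c\,r^T\le1/F_T\le r^T$ for some $c>0$. Moreover, for each $\varepsilon>0$ there is $c'$ such that, with probability tending to one,*
$$\|\Delta_T\|^2\le c'(r+\varepsilon)^T\|\Delta_0\|^2\quad\text{simultaneously for all }T,\ b\text{ and }x_0 .$$

*(c) Given any $\rho\in(0,1)$, $T$ and $\varepsilon>0$, define $F_T$ by (2). There is an elliptical model with refreshed rate at most $\rho$ in which, with probability tending to one, every first-order method with $K$ sketches has relative error at least $1/F_T-\varepsilon$.*

The proof is in Section 6.3. Recurrence (9) there shows that $1/F_T$ increases with $\rho$. Hence $1/F_T$ is the exact limiting minimax error over models with refreshed rate at most $\rho$. The hard models come from the following lemma, proved in Section 7.3.

**Lemma 2.** *For every $\rho'\in(0,1)$ and $T$, there is a sequence of elliptical models along which $\ell_k\to\rho'$ for all $1\le k\le T$.*

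### 5.1 Comparison of rates

Theorem 2(a) gives $\lim_k\ell_k^{1/k}\ge\ell_T^{1/T}$. By Lemma 2, the rate of PCG can thus be arbitrarily close to one while $\rho$ is arbitrarily small. In contrast, two cached sketches achieve $\rho/(1-\rho)$ whenever $\rho<1/2$.

The effect is already visible in milder examples. Take $\alpha=9.2$ and $\pi=\frac1{92}\delta_9+\frac{91}{92}\delta_{1/9}$, so that about one row in a hundred is nine times longer than the rest. Equations (5) and (8) below give $\theta_1=1$ and the following rates.

| Method | Factorizations | Rate | Example |
|---|---|---|---|
| PCG, fixed sketch | 1 | at least $\sqrt{\ell_2}$ | $\ge0.275$ |
| Algorithm 1, $K=2$ | 2 | $\rho/(1-\rho)$ | $0.208$ |
| Refreshed, no momentum | $T$ | $\rho$ | $0.172$ |

## 6 Proofs of Main Results

### 6.1 Independent Rows – Proof of Theorem 1

Replace $z_i$ by zero whenever $\|z_i\|^2>\Lambda$. This changes nothing on $\mathcal E$, which still denotes the original event. Section 7.1 proves that bounded spectrum forces the rows to be spread out.

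**Lemma 3.** *For each $j$, $\mathbb E\|C\|^j=O(1)$. In particular, $\sup_{\|u\|=1}m\,\mathbb E\langle u,z_1\rangle^2=O(1)$. Moreover,*
$$\eta:=\sup_{\|u\|=1}m\,\mathbb E\langle u,z_1\rangle^4\to0 .$$

Choose $\delta\to0$ so slowly that $\delta^{-j}(\eta+\mathbb P(\mathcal E^c)+1/d)\to0$ for every $j$. Define
$$R=(C+\delta I)^{-1},\qquad G=\mathbb ER,\qquad y_i=G^{1/2}z_i,$$
$$Q=G^{-1/2}RG^{-1/2}=\Big(\delta G+\sum_iy_iy_i^\top\Big)^{-1}.$$
The spectrum of $G$ lies in $[\Lambda^{-1}-o(1),\lambda^{-1}+o(1)]$. Also $\mathbb EQ=I$ and $\mathbb E\|Q\|^2=O(1)$.

For $s\in[0,1]$, let $y_i'=y_i$ with probability $s$, and otherwise let $y_i'$ be an independent copy. Do this independently for each $i$, and build $Q'$ from the $y_i'$. On symmetric matrices, define
$$\mathcal M_s[B]=\mathbb E[QBQ'],\qquad \mathcal T[B]=m\,\mathbb E\frac{(y_1^\top By_1)\,y_1y_1^\top}{(1+\|y_1\|^2)^2}.$$
Both maps have norm $O(1)$, in the norm induced by the operator norm. The next lemma is proved in Section 7.2. Overlap formulas of this type are known for ensembles of subsampled regressions under stronger assumptions on the rows [17].

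**Lemma 4.** *For each $s\in[0,1]$, $\mathcal M_s=\mathrm{Id}+s\,\mathcal T\mathcal M_s+o(1)$. Also, $\bar\tau=d^{-1}\operatorname{tr}\mathcal T[I]+o(1)$.*

**Step 1: the variance at order $k$.** Let $Q=\sum_kQ_{(k)}$ be the entrywise Hoeffding decomposition, in which $Q_{(k)}$ collects the interactions of exactly $k$ rows. The components are orthogonal, and the resampling above multiplies the $k$th by $s^k$ in conditional expectation [15, Ch. 8]. For small fixed $s>0$, Lemma 4 therefore gives
$$\sum_ks^k\,\mathbb EQ_{(k)}^2=\mathcal M_s[I]=\sum_ks^k\,\mathcal T^k[I]+o(1).$$
The differences $B_k=\mathbb EQ_{(k)}^2-\mathcal T^k[I]$ satisfy $\|B_k\|\le c^{k+1}$ for a constant $c$. If $B_0,\dots,B_{k-1}$ are $o(1)$, then $\limsup_d\|B_k\|\le\sum_{j>k}c^{j+1}s^{j-k}$. Letting $s\to0$ and using induction, we obtain
$$\mathbb EQ_{(k)}^2=\mathcal T^k[I]+o(1)\quad\text{for each }k.\tag{3}$$

**Step 2: polynomial approximation.** Let $P_k$ be the degree-$k$ Chebyshev polynomial of $[\lambda,\Lambda]$, normalized by $P_k(0)=1$. It satisfies $|P_k|\le2q^{k/2}$ on that interval. The polynomial $h(x)=(1-P_k(x))/x$ has degree $k-1$.

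Each entry of $h(C)$ is a sum of functions of at most $k-1$ rows, so its $k$th Hoeffding component vanishes. Hence, uniformly over unit vectors $u$,
$$\mathbb E\|Q_{(k)}u\|^2\le\mathbb E\big\|G^{-1/2}(R-h(C))G^{-1/2}u\big\|^2\le4(\Lambda/\lambda)^2q^k+o(1).$$
The contribution of $\mathcal E^c$ is $o(1)$ by Lemma 3 and the choice of $\delta$. Since $\mathcal T$ preserves the semidefinite order, (3) yields
$$\|\mathcal T^k\|=\|\mathcal T^k[I]\|\le4(\Lambda/\lambda)^2q^k+o(1).\tag{4}$$

**Part (a).** The map $\mathcal T$ is self-adjoint and positive semidefinite for $\langle B,B'\rangle=d^{-1}\operatorname{tr}BB'$. Jensen's inequality gives $\langle I,\mathcal TI\rangle^k\le\langle I,\mathcal T^kI\rangle$. By (4) and Lemma 4, $\limsup\bar\tau\le(2\Lambda/\lambda)^{2/k}q$. Let $k\to\infty$.

**Part (b).** We have $\mathbb E\|\Delta_T\|^2=\Delta_0^\top\Psi^T[I]\Delta_0$, where
$$\Psi[B]=\mathbb E[(I-\mu C^{-1})B(I-\mu C^{-1})\mid\mathcal E].$$
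Since $G=\theta_1I+o(1)$, we get $\Psi=(2q-1)\mathrm{Id}+(1-q)^2\mathcal M_1+o(1)$.

Fix $q'\in(q,1)$. Applying (4) for one large $k$ and using submultiplicativity gives $\|\mathcal T^k\|\le c\,q'^k$ for all $k$, once $d$ is large. Lemma 4 then gives $\mathcal M_1=(\mathrm{Id}-\mathcal T)^{-1}+o(1)$. Thus
$$\Psi=\psi(\mathcal T)+o(1),\qquad\psi(x)=q^2+(1-q)^2\frac{x}{1-x}.$$
The Taylor coefficients of $\psi$ are nonnegative, so $\|\Psi^T\|\le c\,\psi(q')^T+o(1)$ for fixed $T$. As $\psi(q)=q$, we may choose $q'$ with $\psi(q')<q+\varepsilon$. Then $\|\Psi^{T_0}\|\le(q+\varepsilon)^{T_0}$ for some $T_0$ and all large $d$. Submultiplicativity gives the claim for all $T$.

**Part (c).** Now $\mathcal M_1[I]=(\theta_2/\theta_1^2)I+o(1)$. Taking the normalized trace in Lemma 4 gives $(\theta_2/\theta_1^2)(1-\bar\tau)=1+o(1)$. Hence $\bar\tau\to\rho$, and (a) applies. ∎

### 6.2 Elliptical Rows – Proofs of Lemma 1 and Theorem 2

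We use two groups of known facts. Put $\nu=\alpha\pi$.

First, $\sigma$ has a density, and $g(s)=\int(x+s)^{-1}d\sigma(x)$ satisfies [21, 22]
$$\frac1{g(s)}=s+\int\frac{\xi\,d\nu(\xi)}{1+\xi g(s)},\qquad s\ge0.\tag{5}$$
By comparison with a Wishart matrix, the spectrum of $C$ lies in a fixed compact subset of $(0,\infty)$ with probability tending to one.

Second, independent orthogonally invariant matrices with convergent spectra are asymptotically free [2]. Also, if every polynomial in a family of deterministic matrices converges in normalized trace and in norm, this remains true after adjoining an independent GOE matrix, with a limit carrying a faithful trace [6, §4.2].

To apply the last result, condition on the weights. Realize the Gaussian factors of $C_1,\dots,C_K$ as disjoint off-diagonal blocks of one GOE matrix. The weights and block projections are diagonal matrices satisfying the hypothesis. Finally, approximate $1/x$ uniformly by polynomials.

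It follows that $(C_1^{-1},\dots,C_K^{-1})$ converges in trace and in norm to a free family $X=(X_1,\dots,X_K)$ with faithful trace $\varphi$. Each $X_i$ has the law of $1/x$ under $\sigma$. By orthogonal invariance, $\Delta_0$ may be taken uniformly distributed on a sphere. So for every noncommutative polynomial $P$, in probability,
$$\frac{\Delta_0^\top P(C_1^{-1},\dots,C_K^{-1})\Delta_0}{\|\Delta_0\|^2}\to\varphi(P(X)),\qquad\|P(C_1^{-1},\dots,C_K^{-1})\|\to\|P(X)\|.\tag{6}$$
We write $\|P\|_\varphi^2=\varphi(P^*P)$.

**Proof of Lemma 1.** By induction, $\Delta_T=P(C_1^{-1},\dots,C_K^{-1})\Delta_0$, where $P(0)=1$ and the monomials of $P$, read from right to left, are subsequences of $\mathbf i$.

Let $e_k$ be the orthonormal polynomials for the law of $X_1$. Then $1/\ell_k=\sum_{j\le k}e_j(0)^2$, so $\omega_k=e_k(0)^2$. For a word $\mathsf w=j_1^{k_1}\cdots j_l^{k_l}$ written in maximal runs, set
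$$e_{\mathsf w}=e_{k_l}(X_{j_l})\cdots e_{k_1}(X_{j_1}).$$
By freeness these products are orthonormal. Each is a nonzero multiple of the monomial $\mathsf w$, plus monomials of proper subsequences of $\mathsf w$. Hence the $e_{\mathsf w}$ indexed by the subsequences of $\mathbf i$ form a basis for the admissible monomials.

The weight of $\mathsf w$ is $e_{\mathsf w}(0)^2$. If $P=\sum c_{\mathsf w}e_{\mathsf w}$ has constant term one, Cauchy–Schwarz gives $\sum c_{\mathsf w}^2\ge1/\Omega(\mathbf i)$. This bound is a noncommutative Christoffel function; compare [1]. By (6), the Gram matrix of the vectors $e_{\mathsf w}(C_1^{-1},\dots,C_K^{-1})\Delta_0/\|\Delta_0\|$ tends to the identity. There are finitely many schedules, so the lemma follows. ∎

**A kernel identity.** For $s\in[0,\infty)$, define
$$\phi_s(x)=\frac1{g(s)(x+s)}\in L^2(\sigma),\qquad v_s(\xi)=\frac{\xi g(s)}{1+\xi g(s)}\in L^2(\nu),$$
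and set $\phi_\infty=1$, $v_\infty=0$. For finite $s\ne t$, partial fractions give $\langle\phi_s,\phi_t\rangle=(g(s)^{-1}-g(t)^{-1})/(s-t)$. Subtracting two instances of (5) gives
$$s-t=(g(s)^{-1}-g(t)^{-1})(1-\langle v_s,v_t\rangle).$$
By continuity, for all $s,t\in[0,\infty]$,
$$\langle\phi_s,\phi_t\rangle=\frac1{1-\langle v_s,v_t\rangle}.\tag{7}$$
In particular, $\|v_0\|^2=\rho$. Kernels of the form (7) are called complete Pick kernels. The multiplier construction below comes from their theory [12], and we include the argument.

**Part (a).** The span of the $\phi_s$ is dense in $L^2(\sigma)$, since its closure contains all polynomials in $1/x$. Let $\mathcal N_j=\operatorname{span}(x^{-1},\dots,x^{-j})$. This is also the span of the derivatives of order less than $j$ of $s\mapsto\phi_s$ at zero. Let $\Pi$ be the projection onto $\mathcal N_j^\perp$, so that $\|\Pi1\|^2=\ell_j>0$.

Identity (7) can be written
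$$\langle\phi_s,\phi_t\rangle=1+\langle v_s\otimes\phi_s,v_t\otimes\phi_t\rangle.$$
So $D\phi_s=v_s\otimes\phi_s$ extends to a contraction. By the Leibniz rule, $D\mathcal N_j\subset L^2(\nu)\otimes\mathcal N_j$. For every $u\in L^2(\sigma)$, it follows that
$$\|(I\otimes\Pi)Du\|=\|(I\otimes\Pi)D\Pi u\|\le\|\Pi u\|.$$
Equivalently, the kernel $J(s,t)=\langle\Pi\phi_s,\Pi\phi_t\rangle(1-\langle v_s,v_t\rangle)$ is positive semidefinite. Put
$$h(s)=\frac{J(s,\infty)}{\sqrt{J(\infty,\infty)}}=\frac{\langle\Pi\phi_s,1\rangle}{\sqrt{\ell_j}}.$$
By Cauchy–Schwarz, $J(s,t)-h(s)h(t)$ is positive semidefinite. Multiplying by (7) and using the Schur product theorem gives the kernel inequalities
$$h(s)h(t)\langle\phi_s,\phi_t\rangle\preceq\langle\Pi\phi_s,\Pi\phi_t\rangle\preceq\langle\phi_s,\phi_t\rangle.$$
Thus $M\phi_s=h(s)\phi_s$ extends to a contraction, with $M1=\sqrt{\ell_j}$. The function $h$ vanishes to order at least $j$ at zero, so $M\mathcal N_{j+k}\subset\mathcal N_k$ by the Leibniz rule. For every $u\in\mathcal N_{j+k}$,
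$$\|1-u\|^2\ge\|\sqrt{\ell_j}-Mu\|^2\ge\ell_j\ell_k.$$
Minimizing over $u$ proves (a).

**Part (b).** By (a) and Fekete's lemma, $\lim\ell_k^{1/k}=\sup_k\ell_k^{1/k}$.

Equation (5) at zero says that $\int v_0\,d\nu=1$. For Gaussian rows this gives $v_0=1/\alpha$ and $\rho=1/\alpha$. The Chebyshev bound on the Marchenko–Pastur support gives $\ell_k\le4\alpha^{-k}$. Hence $\sup_k\ell_k^{1/k}\le\rho$, while (a) gives $\ell_k\ge\rho^k$.

For general $\pi$, let a dot denote the derivative at $s=0$. Differentiating (7) gives
$$\|\phi_0\|^2=\frac1{1-\rho},\qquad\langle\phi_0,\dot\phi\rangle=\frac{\langle v_0,\dot v\rangle}{(1-\rho)^2},\qquad\|\dot\phi\|^2=\frac{\|\dot v\|^2}{(1-\rho)^2}+\frac{2\langle v_0,\dot v\rangle^2}{(1-\rho)^3}.$$
Since $\langle1,\phi_0\rangle=1$ and $\langle1,\dot\phi\rangle=0$, the number $1-\ell_2$ is the $(1,1)$ entry of the inverse of this Gram matrix. Also, $\dot v$ is a nonzero multiple of $v_0(1-v_0)$. We obtain
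$$\ell_2=\rho^2+\frac{\rho(1-\rho)^2(1-\gamma)}{1-\rho+\gamma\rho},\qquad\gamma=\frac{\langle v_0,v_0(1-v_0)\rangle^2}{\|v_0\|^2\,\|v_0(1-v_0)\|^2}.\tag{8}$$
Here $\gamma\le1$, with equality only if $v_0$ is constant, that is, only if $\pi$ is a point mass.

**Part (c).** By (a),
$$\omega_k\le\frac{\rho^{-1}-1}{\ell_{k-1}}\le a(1+a)^{k-1}.$$
Equality holds for $k=1$, and for every $k$ in the Gaussian case. Otherwise the inequality is strict for $k=2$.

Let $\Omega^*$ be the total weight computed with these upper bounds, and let $\Omega_i^*$ be the part due to words ending in $i$. Append $i$ to the schedule. The subsequences ending in $i$ are now exactly the old subsequences followed by $i$. Their total weight is
$$a(\Omega^*-\Omega_i^*)+(1+a)\Omega_i^*=a\Omega^*+\Omega_i^*.$$
The other subsequences are unchanged. So each letter multiplies $\Omega^*$ by $1+a=1/\rho$, and $\Omega(\mathbf i)\le\Omega^*=\rho^{-T}$.

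If no letter repeats, only $\omega_1$ occurs. If a letter $i$ repeats, the subsequence $ii$ contributes $\omega_2$. This settles the equality cases. Finally, freeness gives $\|\prod_{t\le T}(1-\theta_1X_t/\theta_2)\|_\varphi^2=\rho^T$, and (6) applies. ∎

### 6.3 Cached Sketches – Proof of Theorem 3

**Part (a).** From (2), $F_t=F_{t-1}-\kappa_{t-K}+\kappa_t$. Therefore, for $t\ge1$,
$$F_t=1+\sum_{j=0}^{K-1}\kappa_{t-j},\qquad\kappa_t=a\Big(1+\sum_{j=1}^{K-1}\kappa_{t-j}\Big).\tag{9}$$
By induction, $\kappa_t$ is nondecreasing. The algorithm satisfies
$$\rho F_t\bar x_t=F_{t-1}x_{t-1}-\kappa_{t-K}\hat x_{t-K},\qquad x_t=\rho\bar x_t+(1-\rho)\hat x_t.$$
The same telescoping gives $F_tx_t=x_0+\sum_{j=0}^{K-1}\kappa_{t-j}\hat x_{t-j}$. Omitting the term $j=0$ gives $\rho F_t\bar x_t$.

Put $Y_i=1-X_i/\theta_1$, so that $\varphi(Y_i)=0$ and $\varphi(Y_i^2)=1/a$. Define polynomials by $E_t=0$ for $t\le0$ and
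$$E_t=aY_{i_t}\Big(1+\sum_{j=1}^{K-1}E_{t-j}\Big).\tag{10}$$
When these are evaluated at $X_i=C_i^{-1}$, induction gives $\kappa_tU^\top A(\hat x_t-x^*)=E_t\Delta_0$. Hence
$$F_T\Delta_T=\Big(1+\sum_{j=0}^{K-1}E_{T-j}\Big)\Delta_0.\tag{11}$$

Call a word in the $Y_i$ *alternating* if adjacent indices differ. By freeness, distinct alternating words are orthogonal, and one of length $k$ has squared norm $a^{-k}$. Each $E_t$ is a combination of alternating words with leftmost index $i_t$. So the terms in the parentheses of (10) and (11) are orthogonal.

Comparing (10) with (9) gives $\|E_t\|_\varphi^2=\kappa_t$. The polynomial in (11) thus has squared norm $F_T$, and (6) proves (a).

**Part (b).** For $r\ne1$, the equation for $r$ is equivalent to $a\sum_{j=1}^{K-1}r^j=1$. This has a root in $(0,1)$ exactly when $K(1-\rho)>1$. The root is unique and exceeds $\rho$.

For $t\le K$ we have $F_t=\rho^{-t}\ge r^{-t}$. For $t>K$ we have $F_t=\rho^{-1}+a\sum_{j=1}^{K-1}F_{t-j}$. Induction gives $F_t\ge r^{-t}$. Adding the constant $\rho^{-1}/(a(K-1)-1)$ to $F_t$ makes the recurrence homogeneous, so also $F_t=O(r^{-t})$.

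The uniform bound uses an inequality of Haagerup type [7, 20]. Section 7.4 recalls its proof.

**Lemma 5.** *If $P$ is a combination of alternating words in the $Y_i$ of length at most $N$, then $\|P\|\le\sqrt a\,\|Y_1\|\,(N+1)^2\|P\|_\varphi$.*

Let $Z_t$ be the block column $(E_t,\dots,E_{t-K+2})$, and let $N$ be a multiple of $K$. By periodicity,
$$Z_{(j+1)N}=\Phi Z_{jN}+Z_N$$
for a $(K-1)\times(K-1)$ matrix $\Phi$ of polynomials. Each entry of $\Phi$ solves (10) with the constant term $1$ kept only during some initial steps. The orthogonality argument in (a) bounds its squared $\varphi$-norm by $\kappa_N=O(r^{-N})$.

Lemma 5 now gives $\|\Phi(X)\|=O(N^2r^{-N/2})$. Given $\varepsilon'>0$, fix $N$ so that this norm is less than $((1+\varepsilon')r^{-1/2})^N$. By (6), with probability tending to one, the same bound holds for the random matrices, and the $\|C_i^{-1}\|$ are bounded.

On this event, $\|E_t\|\le c\,(1+\varepsilon')^tr^{-t/2}$ for all $t$. Combining (11) with $F_T\ge r^{-T}$ and taking $\varepsilon'$ small proves the claim.

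**Part (c).** We first show that, for any schedule on $K$ letters, the sum of $a^{|\mathsf w|}$ over its distinct alternating subsequences is at most $F_T$.

Let $\tilde\kappa_t$ be this sum for the prefix of length $t$, restricted to words ending in $i_t$. Then $\tilde\kappa_t=a(1+\sum_s\tilde\kappa_s)$, where $s$ ranges over the most recent occurrences of the other letters. These are at most $K-1$ distinct times before $t$. Since $\kappa_t$ is nondecreasing, (9) gives $\tilde\kappa_t\le\kappa_t$ by induction. The full sum is one plus at most $K$ such terms at distinct times, so it is at most $F_T$.

Now take $\rho'<\rho$. Along the models of Lemma 2, the refreshed rate tends to $\rho'$, $\omega_1\to1/\rho'-1$, and $\omega_k\to0$ for $2\le k\le T$. Only alternating words keep positive weight. Hence $\limsup\Omega(\mathbf i)\le F_T(\rho')$ for every schedule. Since $F_T$ is continuous in $\rho$, taking $\rho'$ close to $\rho$ and applying Lemma 1 completes the proof. ∎

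## 7 Proofs of Technical Results

### 7.1 Proof of Lemma 3

Scan the rows in order, and close a block as soon as the sum of $z_iz_i^\top$ over that block has norm exceeding $\Lambda$. Every block then has norm at most $2\Lambda$. Given the previous blocks, the next one closes with probability at most $\mathbb P(\|C\|>\Lambda)\le\mathbb P(\mathcal E^c)$. The number $J$ of closed blocks therefore satisfies $\mathbb P(J\ge j)\le\mathbb P(\mathcal E^c)^j$. As $\|C\|\le2\Lambda(J+1)$, the moment bounds follow.

Fix $\varepsilon>0$ and any sequence of unit vectors $u$. The number of rows with $\langle u,z_i\rangle^2>\varepsilon$ is binomial, say with parameters $(m,p)$. On $\mathcal E$ it is at most $\Lambda/\varepsilon$.

Note that $m\ge d\to\infty$. If $mp\ge c>0$ along a subsequence, this count would asymptotically dominate a Poisson variable of mean $c$. That contradicts $\mathbb P(\mathcal E)\to1$. So $mp\to0$, and
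$$m\,\mathbb E\langle u,z_1\rangle^4\le\varepsilon\,m\,\mathbb E\langle u,z_1\rangle^2+\Lambda^2mp=O(\varepsilon)+o(1).$$
Since $\varepsilon$ and the sequence were arbitrary, $\eta\to0$. ∎

### 7.2 Proof of Lemma 4

Write $\lesssim$ for an inequality up to a factor $O(\delta^{-j})$ with $j$ fixed. Let $Q_i$ and $Q_i'$ omit row $i$. Put $w_i=(1+y_i^\top Q_iy_i)^{-1}$, and define $w_i'$ likewise. The Sherman–Morrison formula gives
$$Q=Q_i-w_iQ_iy_iy_i^\top Q_i,\qquad I=\delta GQ+\sum_iw_iy_iy_i^\top Q_i.\tag{12}$$

**Concentration.** Fix a symmetric $B$ with $\|B\|\le1$. Let $(N,N_i)$ be any of the pairs $(Q,Q_i)$, $(Q',Q_i')$ and $(QBQ',Q_iBQ_i')$.

For a unit vector $u$, (12) writes $u^\top(N-N_i)u$ as a sum of at most three terms $\chi\langle v,y\rangle\langle\tilde v,\tilde y\rangle$. Here $y,\tilde y\in\{y_i,y_i'\}$ and $|\chi|\lesssim1$. The vectors $v,\tilde v$ have norm $\lesssim1$ and are independent of $(y_i,y_i')$. By Cauchy–Schwarz and Lemma 3,
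$$\mathbb E(u^\top(N-N_i)u)^2\lesssim\eta/m .$$
The matrices $\mathbb EN$ and $\mathbb EN_1$ are symmetric, so $\mathbb EN_1=\mathbb EN+o(1)$. The Efron–Stein inequality over the independent pairs $(y_i,y_i')$ gives $\operatorname{Var}(u^\top Nu)\lesssim\eta$. Since $N_1$ is independent of $y_1$,
$$\mathbb E\big[(y_1^\top N_1y_1-y_1^\top(\mathbb EN)y_1)^2\mid y_1\big]\lesssim\eta\|y_1\|^4\lesssim\eta.\tag{13}$$

**Replacement.** Suppose that $\mathbb E[\chi^2\mid y_1]\lesssim\eta$, and that $V$ is independent of $y_1$ with $\|V\|\lesssim1$. For unit vectors $u,v$,
$$m\big|\mathbb E[\chi\,u^\top y_1y_1^\top Vv]\big|\le\big(m\mathbb E\chi^2\langle u,y_1\rangle^2\big)^{1/2}\big(m\mathbb E\langle y_1,Vv\rangle^2\big)^{1/2}\lesssim\sqrt\eta.$$
In such expressions, (13) therefore lets us replace $w_1$ by $\bar w=(1+\|y_1\|^2)^{-1}$, and $y_1^\top N_1y_1$ by $y_1^\top(\mathbb EN)y_1$. When row 1 is kept, we may also replace $w_1'$ by $\bar w$. Each replacement costs $o(1)$, uniformly in $B$.

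**The recursion.** Taking expectations in the second identity of (12) gives
$$\delta G+m\mathbb E[\bar w\,y_1y_1^\top]=I+o(1).$$
Now multiply that identity of (12) on the right by $BQ'$, and expand $Q'$ around $Q_i'$. With $N_1=Q_1BQ_1'$, we get
$$B=\delta G\mathcal M_s[B]+m\mathbb E[w_1y_1y_1^\top N_1]-m\mathbb E\big[w_1w_1'(y_1^\top N_1y_1')\,y_1y_1'^\top Q_1'\big].$$
The first two terms sum to $\mathcal M_s[B]+o(1)$. Conditionally on row 1 being kept, the subtracted term is $\mathcal T\mathcal M_s[B]+o(1)$.

Conditionally on row 1 being resampled, $y_1$, $y_1'$ and $(N_1,Q_1')$ are independent. The bilinear form of the subtracted term at unit vectors $u,v$ is then at most
$$m\big(\mathbb E(y_1^\top N_1y_1')^2\big)^{1/2}\big(\mathbb E\langle u,y_1\rangle^2\langle y_1',Q_1'v\rangle^2\big)^{1/2}\lesssim m\cdot m^{-1/2}\cdot m^{-1},$$
which is $o(1)$. This proves the first claim.

**Leverage scores.** We have $1-w_i=z_i^\top Rz_i$. On $\mathcal E$, therefore, $1-w_i\le\tau_i\le(1+\delta/\lambda)(1-w_i)$. Both $\sum\tau_i^2$ and $\sum(1-w_i)^2$ are always at most $d$. So $\bar\tau=(m/d)\,\mathbb E(1-w_1)^2+o(1)$.

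The function $x\mapsto x^2/(1+x)^2$ is Lipschitz on $[0,\infty)$, and $m\mathbb E\|y_1\|^2=O(d)$. By the first bound in (13), we may replace $w_1$ by $\bar w$. Finally, $m\,\mathbb E(1-\bar w)^2=\operatorname{tr}\mathcal T[I]$. ∎

### 7.3 Proof of Lemma 2

Take $\nu=\rho'\delta_L+\alpha'\delta_{1/\alpha'}$ with $\alpha'>1$. The rows of weight $1/\alpha'$ keep the support of $\sigma$ above $(1-\alpha'^{-1/2})^2$. Equation (5) becomes
$$1=sg+\rho'\frac{Lg}{1+Lg}+\frac g{1+g/\alpha'} ,$$
which implies $g\ge(1-\rho')/(1+s)$.

Let $L\to\infty$. Then $g/(1-\rho')$ converges to the positive solution of
$$1=s\tilde g+\frac{\tilde g}{1+(1-\rho')\tilde g/\alpha'}.$$
This is the transform of the Marchenko–Pastur law with mean one and ratio $(1-\rho')/\alpha'$. So the law of $1/x$ converges, inside a fixed compact interval, to $\rho'\delta_0+(1-\rho')\tilde\sigma$, where $\tilde\sigma$ is the image of that Marchenko–Pastur law under inversion.

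The limit has infinite support, so its moment matrices are nonsingular and each $\ell_k$ converges. Because of the atom at zero, each limit is at least $\rho'$. For $k\ge1$, the test polynomial $1-x$ bounds the limit by $\rho'+\int(1-x)^2d\tilde\sigma$. This tends to $\rho'$ as $\alpha'\to\infty$. ∎

### 7.4 Proof of Lemma 5

Let $\hat Y_i=\sqrt a\,Y_i$ act by left multiplication on $L^2(\varphi)$, which has the orthonormal basis $(e_{\mathsf w})$. Let $\Pi_i$ project onto the basis elements whose leftmost index is $i$. Then
$$\hat Y_i=L_i+D_i+L_i^*,\qquad L_i=\hat Y_i(1-\Pi_i),\qquad D_i=\Pi_i\hat Y_i\Pi_i,$$
and $L_i$ is a partial isometry into the range of $\Pi_i$.

For $i\ne j$, the products $L_i^*L_j$, $L_i^*D_j$, $D_iL_j$ and $D_iD_j$ vanish. An alternating word of length $k$ therefore expands into $2k+1$ terms, each of the form $L_{\mathsf u}L_{\mathsf v}^*$ or $L_{\mathsf u}D_iL_{\mathsf v}^*$. Here $L_{\mathsf u}$ is the product of the $L_j$ along the alternating word $\mathsf u$.

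For words of a fixed length, the $L_{\mathsf u}$ are contractions with orthogonal ranges. So, with both lengths fixed,
$$\Big\|\sum L_{\mathsf u}B_{\mathsf{uv}}L_{\mathsf v}^*\Big\|^2\le\sum\|B_{\mathsf{uv}}\|^2.$$
Also $\|\sum_ic_iD_i\|\le\|\hat Y_1\|\max_i|c_i|$ and $\|\hat Y_1\|\ge1$. The part of $P$ of length $k$ thus has norm at most $(2k+1)\|\hat Y_1\|\|P\|_\varphi$. Summing over $k\le N$ gives the lemma. ∎

## References

[1] S. Belinschi, V. Magron and V. Vinnikov. Noncommutative Christoffel–Darboux kernels. arXiv:2106.06212, 2021.

[2] B. Collins and P. Śniady. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, 264, 2006.

[3] M. Dereziński, Z. Liao, E. Dobriban and M. Mahoney. Sparse sketches with small inversion bias. *COLT*, 2021.

[4] M. Dereziński, D. Needell, E. Rebrova and J. Yang. Randomized Kaczmarz methods with beyond-Krylov convergence. arXiv:2501.11673, 2025.

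[5] E. Epperly and R. Webber. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096, 2026.

[6] Z. Fan, Y. Sun and Z. Wang. Principal components in linear mixed models with general bulk. *Ann. Statist.*, 49, 2021. arXiv:1903.09592.

[7] U. Haagerup. An example of a non nuclear C\*-algebra, which has the metric approximation property. *Invent. Math.*, 50, 1979.

[8] J. Lacotte and M. Pilanci. Faster least squares optimization. arXiv:1911.02675, 2019, and its later revision.

[9] J. Lacotte and M. Pilanci. Optimal randomized first-order methods for least-squares problems. *ICML*, 2020.

[10] J. Lacotte, S. Liu, E. Dobriban and M. Pilanci. Optimal iterative sketching with the subsampled randomized Hadamard transform. *NeurIPS*, 2020.

[11] L. Ma, Q. Li and P. Drineas. The advantages of fresh sketching for ridge regression. arXiv:2609.38565, 2026.

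[12] S. McCullough and T. Trent. Invariant subspaces and Nevanlinna–Pick kernels. *J. Funct. Anal.*, 178, 2000.

[13] J. Mourtada. Exact minimax risk for linear least squares, and the lower tail of sample covariance matrices. *Ann. Statist.*, 50, 2022.

[14] C. Niu, Z. Liao, Z. Ling and M. Mahoney. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. arXiv:2502.13583, 2025.

[15] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[16] I. Ozaslan, M. Pilanci and O. Arikan. Iterative Hessian sketch with momentum. *ICASSP*, 2019.

[17] P. Patil, J.-H. Du and A. Kuchibhotla. Bagging in overparameterized learning: risk characterization and risk monotonization. *JMLR*, 24, 2023.

[18] M. Pilanci and M. Wainwright. Iterative Hessian sketch: fast and accurate solution approximation for constrained least-squares. *JMLR*, 17, 2016.

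[19] S. Rangan, P. Schniter and A. Fletcher. Vector approximate message passing. *IEEE Trans. Inform. Theory*, 65, 2019.

[20] É. Ricard and Q. Xu. Khintchine type inequalities for reduced free products and applications. *J. Reine Angew. Math.*, 599, 2006.

[21] J. Silverstein and Z. Bai. On the empirical distribution of eigenvalues of a class of large dimensional random matrices. *J. Multivariate Anal.*, 54, 1995.

[22] J. Silverstein and S.-I. Choi. Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.*, 54, 1995.
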